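# Detection thresholds and maximin power for the homogeneity of many Fisher-von Mises-Langevin concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ley and Verdebout (2013) expressed the local power of the optimal test for equal Fisher-von Mises-Langevin (FvML) concentrations through a non-centrality parameter, for a fixed number of samples, a fixed dimension and a fixed positive concentration. We determine how large the global (Fisher-Rao) version $\Lambda$ of this parameter must be when level and power are required uniformly in the concentrations and in the unknown locations. For $m\ge2$ samples on $\mathcal S^{k-1}$, $k\geq 2$, of arbitrary sizes at least four, the threshold is $\sqrt k\,(m^{1/2}+M^{3/4})$, up to constants depending only on the error probabilities. Here $M$ is the largest number of samples whose sizes agree within a factor of two. For equal sizes and $m\to\infty$, we obtain the exact limit of the maximin power and a test attaining it. For fixed $k$ and equal sizes diverging with $m$, the classical score test, with any valid deterministic critical value, has vanishing power at some alternatives with $\Lambda\sim\sqrt k\,m/4$.

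## 1. Introduction

Directional data often come in many small groups, each with its own preferred direction: specimens from many rock sites, say, or the headings of many animals. Before pooling information on their spread, one needs to know whether the groups are equally concentrated.

The standard model on the unit sphere $\mathcal S^{k-1}\subset\mathbb R^k$, $k\ge2$, is the FvML distribution with location $\boldsymbol\theta\in\mathcal S^{k-1}$ and concentration $\kappa\ge0$. Its density with respect to the uniform probability measure is
$$\mathbf x\mapsto \frac{\exp(\kappa\,\mathbf x'\boldsymbol\theta)}{F(\kappa)},\qquad F(\kappa):=\sum_{j\ge0}\frac{(\kappa^2/4)^j}{j!\,(k/2)_j}.$$
Its mean is $A(\kappa)\boldsymbol\theta$, where $A:=F'/F$, and the Fisher information for $\kappa$ is $A'(\kappa)=1-A(\kappa)^2-(k-1)A(\kappa)/\kappa$. We observe $m$ independent FvML samples with sizes $n_i$ and parameters $(\kappa_i,\boldsymbol\theta_i)$, and test $\mathcal H_0^{\rm Hom}:\kappa_1=\dots=\kappa_m$. Heterogeneity is measured by the squared Fisher-Rao distance to the null in the concentration coordinates,
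$$\Lambda:=\min_{x\in\mathbb R}\sum_{i=1}^m n_i\,(g(\kappa_i)-x)^2,\qquad g(\kappa):=\int_0^\kappa\sqrt{A'(s)}\,ds.\tag{1}$$

Ley and Verdebout (2013) showed that the score test of Watamori and Jupp (2005) is locally and asymptotically most stringent, and that its limiting power is that of a $\chi^2_{m-1}$ test. Their non-centrality parameter is the limit of $\Lambda$ along their alternatives $\kappa_i=\kappa+n_i^{-1/2}c_i$. In their setting $m$, $k$ and $\kappa>0$ are fixed, and estimating the locations costs nothing. If their formula held uniformly, $\Lambda$ of order $\sqrt m$ would be detectable in every dimension.

Later work relaxed parts of this setting. Verdebout (2015) gave homogeneity tests that are valid beyond the FvML family. Cutting, Paindaveine and Verdebout (2017a) found the contiguity rate $\kappa\asymp k^{3/4}n^{-1/2}$ for testing uniformity of one high-dimensional sample, and the same authors (2017b) constructed high-dimensional one-sample tests of concentration. Paindaveine and Verdebout (2017) studied inference on the location near uniformity. Jabbar, Jiang and Popov (2026) showed that unbiasedly estimable functions of $\kappa$ are analytic in $\kappa^2$. Outside directional statistics, Comminges and Dalalyan (2013) gave minimax rates for testing whether two signals have equal norms. We know of no earlier minimax bound for $\mathcal H_0^{\rm Hom}$ that is uniform in the parameters.

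Our aim is to find how much of the Ley-Verdebout power any test can guarantee uniformly. For $n_i\ge4$, we show that the detection threshold for $\Lambda$ is of order
$$\sqrt k\,\big(m^{1/2}+M^{3/4}\big),\qquad M:=\max_{x>0}\#\{i: x\le n_i\le 2x\}.$$
For samples of comparable sizes this is $\sqrt k\,m^{3/4}$, so the order $\sqrt m$ is out of reach even on the circle. The reason is a double cancellation near uniformity. The unknown locations remove the term of order $\kappa$ from the likelihood, and the unknown common concentration absorbs the term of order $\kappa^2$.

Several of our tools have antecedents. The lower bounds use the mixture method; see Ingster and Suslina (2003). Testing heterogeneity with a second-order score goes back to Neyman and Scott (1966); see also Liang (1987) and Gu (2016). A similar double cancellation occurs in normal mixtures with unknown variance (Chen and Chen 2003). Treating strong coordinates quadratically and weak ones linearly is familiar from identity testing (Valiant and Valiant 2017). Logarithmic kernels were used for testing uniformity by Pycke (2007).

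Section 2 expands the invariant likelihood to second order, uniformly in the sample size and the dimension. Section 3 gives the threshold for arbitrary sample sizes. Section 4 treats equal sizes: it gives the exact asymptotic maximin power and shows that the score test misses the optimal rate. The remaining proofs are in the appendix.

## 2. A second-order expansion of the invariant FvML likelihood

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The product formula for Bessel functions (Watson 1944, §15.41) gives
$$F(\kappa)=\prod_{l\ge1}(1+\omega_l\kappa^2),\qquad \omega_l>0,\qquad\sum_l\omega_l=\frac1{2k},\qquad\sum_l\omega_l^2=\frac1{2k^2(k+2)},\tag{2}$$
where the two sums follow by comparing coefficients. We also need the elementary bounds
$$\frac{\kappa}{k+\kappa}\le A(\kappa)\le\frac\kappa k,\qquad \frac1k\Big(1-\frac{3\kappa^2}{k^2}\Big)\le A'(\kappa)\le\frac1k\wedge\frac k{\kappa^2},\tag{3}$$
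which are verified in the appendix.

Consider a single sample $\mathbf X_1,\dots,\mathbf X_n$ with $n\ge4$. Put $\nu:=\binom n2$, $R:=\|\sum_j\mathbf X_j\|$ and
$$Z:=\sqrt{k/\nu}\,\sum_{j<l}\mathbf X_j'\mathbf X_l,\qquad V:=Z^2-\gamma Z-1,\qquad\gamma:=\frac{2(n-2)}{\sqrt{k\nu}}.$$
Thus $Z$ is the standardized Rayleigh statistic. Define
$$\sigma^2:=2-\frac6{(k+2)\nu}+\frac{2(n-2)(n-5)}{k\nu}\in[1,4],\qquad b:=\frac k{2(k+2)},\qquad d:=\frac{4b}{\sqrt{k\nu}}.$$
We rescale the concentration to $\varepsilon:=\sqrt\nu\,\kappa^2/k^{3/2}$. Since $\kappa^2/k^2\le\varepsilon$, (3) yields
$$(1-3\varepsilon)\,\varepsilon\sqrt{k/\nu}\le g(\kappa)^2\le\varepsilon\sqrt{k/\nu}.\tag{4}$$
If $\boldsymbol\theta$ is drawn uniformly, the sample has density $L_\varepsilon:=F(\kappa R)/F(\kappa)^n$ with respect to a uniform sample. For every fixed $\boldsymbol\theta$, this is also the likelihood ratio of $R$. We write $\mathrm E_0$ and $\|\cdot\|_p$ for expectations and $L^p$ norms under uniformity.

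**Proposition 2.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $k\ge2$ and $n\ge4$:*

*(i) under uniformity, $1$, $Z$ and $V/\sigma$ are orthonormal, and $\mathrm E_0[e^{|Z|/4}]\le3$;*

*(ii) for $0\le\varepsilon\le\varepsilon_0$, we have $\|L_\varepsilon^{\pm1}-1\|_8\le C\varepsilon$ and*
$$\big\|L_\varepsilon-1-(\varepsilon-d\varepsilon^2)Z-b\varepsilon^2V\big\|_8\le C\varepsilon^3;$$

*(iii) under any FvML distribution, with $\mu:=\mathrm E[Z]=\sqrt{k\nu}\,A(\kappa)^2$, we have $\mathrm E[V]\ge0$, $\mathrm{Var}[Z]\le C(1+\mu)$ and $\mathrm{Var}[V]\le C(1+\mu)^3$.*

**Proof.** (i) Identify a product of inner products $\mathbf X_j'\mathbf X_l$ with a multigraph. Under uniformity, its expectation vanishes unless all degrees are even. A cycle of length $r\geq2$ contributes $k^{1-r}$, two distinct double edges contribute $k^{-2}$, and a quadruple edge contributes $3/(k(k+2))$. Hence $\mathrm E_0[Z]=0$, $\mathrm E_0[Z^2]=1$, $\mathrm E_0[Z^3]=\gamma$ and
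$$\mathrm E_0[Z^4]=\frac{k^2}{\nu^2}\Big\{\frac{3\nu}{k(k+2)}+\frac{3\nu(\nu-1)}{k^2}+\frac{72}{k^3}\binom n4\Big\}=1+\gamma^2+\sigma^2.$$
This proves orthonormality.

Let $\mathbf G$ be standard normal in $\mathbb R^k$. By (2), $F(x)\le e^{x^2/(2k)}$, so for $0\le s<k/n$,
$$\mathrm E_0[e^{sR^2/2}]=\mathrm E[F(\sqrt s\,\|\mathbf G\|)^n]\le(1-ns/k)^{-k/2}.$$
Take $s=\sqrt{k/\nu}/4$. Then $Z/4=s(R^2-n)/2$ and $w:=ns/k\le1/(2\sqrt k)$, whence $\mathrm E_0[e^{Z/4}]\le e^{kw^2/2}\le e^{1/8}$. Every monomial in the coordinates has a nonnegative expectation, so all moments of $Z$ are nonnegative. Therefore $\mathrm E_0[e^{-Z/4}]\le\mathrm E_0[e^{Z/4}]$, and (i) follows.

(ii) With $\xi_l:=\omega_lk^{3/2}/\sqrt\nu$, we have
$$\ell(\varepsilon):=\log L_\varepsilon=\sum_l\{\log(1+\xi_l\varepsilon R^2)-n\log(1+\xi_l\varepsilon)\},\qquad\sum_l\xi_l=\tfrac12\sqrt{k/\nu},\qquad\sum_l\xi_l^2=b/\nu.$$
Substituting $R^2=n+2\sqrt{\nu/k}\,Z$ gives
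$$\ell'(0)=Z,\qquad \ell''(0)=-b(R^4-n)/\nu,\qquad \tfrac12\{\ell'(0)^2+\ell''(0)\}=bV-dZ.$$
Put $x:=R^2/n\le1+|Z|$. Termwise differentiation and $\sum_l\xi_l^3\le(b/\nu)^{3/2}$ give $|\ell''|\le C(1+x^2)$ and $|\ell'''|\le C(1+x^3)$.

Moreover, $|\ell'|\le C(1+|Z|)$ on $[0,1]$. For $x\le2$ this follows by integrating $\ell''$, and for $x>2$ it follows from $|\ell'|\le R^2\sum_l\xi_l\le2Z$. Thus $|\ell(\varepsilon)|\le C\varepsilon(1+|Z|)$, and the Taylor remainder of $e^{\ell}$ is at most $C\varepsilon^3(1+|Z|)^3e^{C\varepsilon|Z|}$. Point (i) now gives (ii) for $\varepsilon_0$ small enough.

(iii) Being a power series in $R^2$ with nonnegative coefficients, $L_\varepsilon$ is a convex function of $Z$. By orthogonality, the quadratic $V$ has both roots in the range of $Z$. Let $P$ be the affine function interpolating $L_\varepsilon$ at these roots. Then $(L_\varepsilon-P(Z))V\ge0$, so $\mathrm E[V]=\mathrm E_0[(L_\varepsilon-P(Z))V]\ge0$.

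The Hessian of $\mathbf z\mapsto\log F(\|\mathbf z\|)$ has eigenvalues $A'(\|\mathbf z\|)$ and $A(\|\mathbf z\|)/\|\mathbf z\|$, both at most $1/k$. Hence $\mathbf Y_j:=\mathbf X_j-A(\kappa)\boldsymbol\theta$ satisfies $\mathrm E[e^{\mathbf v'\mathbf Y_j}]\le e^{\|\mathbf v\|^2/(2k)}$ for all $\mathbf v$. As $\|\mathbf Y_j\|\le2$, both $\boldsymbol\theta'\mathbf Y_1$ and $\mathbf Y_1'\mathbf Y_2$ have fourth moments at most $C/k^2$. Now
$$\sqrt{\nu/k}\,(Z-\mu)=(n-1)A(\kappa)\sum_j\boldsymbol\theta'\mathbf Y_j+\sum_l\sum_{j<l}\mathbf Y_j'\mathbf Y_l.$$
For martingale differences $D_j$, Burkholder's inequality gives $(\mathrm E[(\sum_j D_j)^4])^{1/2}\le C\sum_j(\mathrm E[D_j^4])^{1/2}$. Applying it once to the first sum and twice to the second, we get
$$(\mathrm E[(Z-\mu)^4])^{1/2}\le C(1+nA(\kappa)^2)\le C(1+\mu).$$
Both variance bounds follow, since $V$ equals $(Z-\mu)^2+(2\mu-\gamma)(Z-\mu)$ plus a constant. $\square$

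## 3. Multi-sample tests with arbitrary sample sizes

Let $\mathcal C_\alpha$ be the class of tests whose rejection probability is at most $\alpha$ everywhere on $\mathcal H_0^{\rm Hom}$. The maximin power at separation $\lambda$ is
$$\Pi(\lambda):=\sup_{\phi\in\mathcal C_\alpha}\ \inf_{\Lambda\ge\lambda}\mathrm E[\phi],$$
the infimum being over concentrations and locations. Excluding $\kappa_i=0$ would not change $\Pi$, because power functions are continuous and adding a small constant to all the $g(\kappa_i)$ preserves $\Lambda$.

### 3.1 A logarithmic measure of concentration

We need a location-free statistic that responds to $\kappa^2$ near uniformity and to $\log\kappa$ at high concentration. With $\psi$ the digamma function, let
$$K(\mathbf x,\mathbf y):=-\log\frac{1-\mathbf x'\mathbf y}2-\psi(k-1)+\psi\Big(\frac{k-1}2\Big),\qquad h(\kappa):=\mathrm E[K(\mathbf X_1,\mathbf X_2)].$$
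Take two disjoint subsamples of size $\lfloor n_i/2\rfloor$ from sample $i$. Let $U_i$ and $U_i^*$ be the averages of $K$ over the pairs of distinct observations in each subsample. They are independent and identically distributed, with mean $h_i:=h(\kappa_i)$. Put $y_i:=\sqrt k\,n_i$.

**Proposition 3.1.** *Let $k\ge2$ and $n_i\ge4$. Then*

*(i) $h$ is continuous and increasing, and $\kappa^2/(4(k+\kappa)^2)\le h(\kappa)\le2\kappa^2/k^2$;*

*(ii) for $\kappa>\tilde\kappa\ge0$, $\ (g(\kappa)-g(\tilde\kappa))^2\le576\,k\,(h(\kappa)-h(\tilde\kappa))^2/(h(\kappa)\wedge1)$;*

*(iii) $\mathrm{Var}[U_i]\le C\{y_i^{-2}+(h_i\wedge1)\,y_i^{-1}\}$.*

The proof is given in the appendix.

### 3.2 The detection threshold

Put $\rho:=m^{1/2}+M^{3/4}$ and $Y:=\sum_iy_i$. Let $\bar U$, $\bar U^*$ and $\bar h$ denote averages with weights $y_i/Y$. For $u\in[0,1]$, let $\mathcal J_u:=\{i:y_iu\le M^{-1/4}\}$. Set $w_i:=y_i$ for $i\in\mathcal J_u$ and $w_i:=y_i/u$ otherwise, and define
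$$T_u:=\sum_{i=1}^mw_i(U_i-\bar U)(U_i^*-\bar U^*)+\sum_{i\in\mathcal J_u}y_iU_i.$$
Given $t\ge2$, let $\hat u:=0$ if $Y\bar U\le t\rho$. Otherwise, let $\hat u$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\bar U$. The test $\phi_t$ rejects when $T_{\hat u}>8t\rho$.

**Proposition 3.2.** *Let $0<\alpha<\beta<1$. There are positive constants $c_0$, $C_0$ and $t$, depending only on $(\alpha,\beta)$, such that for all $k\ge2$, $m\ge2$ and $n_1,\dots,n_m\ge4$:*

*(i) $\Pi\big(c_0\sqrt k\,(m^{1/2}+M^{3/4})\big)<\beta$, even if the model is restricted to $\max_i\kappa_i\le k/2$;*

*(ii) $\phi_t$ belongs to $\mathcal C_\alpha$ and has power at least $\beta$ whenever $\Lambda\ge C_0\sqrt k\,(m^{1/2}+M^{3/4})$, with no restriction on the concentrations;*

*(iii) if the locations are known and $\max_i\kappa_i\le k/2$, some level-$\alpha$ test has power at least $\beta$ whenever $\Lambda\ge C_0\sqrt m$.*

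The proof, in which constants are not optimized, is given in the appendix. Points (i) and (iii) show that the loss relative to $\sqrt m$ is caused by the unknown locations, although the Fisher information is block-diagonal. The term $M^{3/4}$ dominates as soon as $M\ge m^{2/3}$. Since $M\ge m/(1+\log_2(\max_in_i/\min_in_i))$, only extremely unbalanced designs avoid it.

## 4. Multi-sample tests with equal sample sizes

### 4.1 An asymptotically maximin test

The constant in the threshold can be identified in the following setting.

**Assumption A.** All samples have the same size $n$, and $m\to\infty$. The integers $n\ge4$ and $k\ge2$ may be fixed or may depend on $m$ in any way.

Write $y:=\sqrt k\,n$. Let $Z_i$ and $V_i$ be the statistics of Section 2 computed from sample $i$, with averages $\bar Z$ and $\bar V$, and put
$$S:=\sqrt m\Big(\frac{\bar V}\sigma-b\sigma\bar Z^2\Big),\qquad B:=y\sum_{i=1}^m(U_i-\bar U)(U_i^*-\bar U^*),\qquad\hat q:=\frac1y+\big((\bar U\vee0)\wedge1\big).$$
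Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. The test $\phi^*$ rejects when
$$\big(\bar Z\le m^{-1/5}\ \text{ and }\ S>z_\alpha\big)\qquad\text{or}\qquad B>\hat q\,\sqrt m\,\log m.\tag{5}$$

**Proposition 4.1.** *Let Assumption A hold, fix $\alpha\in(0,1)$ and $\tau>0$, and put*
$$\lambda_m:=\Big(\frac{\tau\,n(k+2)}{(n-1)\,\sigma}\Big)^{1/2}m^{3/4}.$$
*Then*

*(i) $\sup_{\mathcal H_0^{\rm Hom}}\mathrm E[\phi^*]\to\alpha$;*

*(ii) $\liminf_m\inf_{\Lambda\ge\lambda_m}\mathrm E[\phi^*]\ge\Phi(\tau-z_\alpha)$;*

*(iii) every sequence of tests with $\limsup_m\sup_{\mathcal H_0^{\rm Hom}}\mathrm E[\phi]\le\alpha$ satisfies $\limsup_m\inf_{\Lambda\ge\lambda_m}\mathrm E[\phi]\le\Phi(\tau-z_\alpha)$.*

*Consequently, $\Pi(\lambda_m)\to\Phi(\tau-z_\alpha)$.*

The proof is given in the appendix. If also $n\to\infty$, then $\sigma^2\sim2(k+2)/k$, and the maximin power is
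$$\Phi\Big(\sqrt{\frac2{k(k+2)}}\;\frac{\lambda_m^2}{m^{3/2}}-z_\alpha\Big)+o(1).$$
The shift is quadratic in the non-centrality. For the $\chi^2_{m-1}$ formula with $m$ large, it is the linear expression $\lambda/\sqrt{2m}$. In the least favorable alternatives, about half of the samples are uniform and the others share a concentration of order $k^{3/4}n^{-1/2}m^{-1/8}$.

### 4.2 The score test of Watamori and Jupp (2005)

Let $r_i$ be the norm of the mean of sample $i$, and let $\bar r$ be the average of the $r_i$. For equal sizes, the score statistic in the form used by Ley and Verdebout (2013) is
$$Q:=\frac n{A'(\hat\kappa)}\sum_{i=1}^m(r_i-\bar r)^2,\qquad\hat\kappa:=\frac1m\sum_{i=1}^mA^{-1}(r_i).$$

**Proposition 4.2.** *Let Assumption A hold with $k$ fixed and $n\to\infty$. Let $c_m$ be the upper $\alpha$-quantile of $\chi^2_{m-1}$, or any deterministic sequence for which the test $\{Q>c_m\}$ has asymptotic level at most $\alpha<1$. Then there are alternatives with $\Lambda\sim\sqrt k\,m/4$ under which $\mathrm P[Q>c_m]\to0$.*

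The proof is given in the appendix. In this regime, the score test misses the optimal threshold by a factor of order at least $m^{1/4}$, however its critical value is chosen.

## Appendix: Proofs

**Proof of (3).** By (2),
$$A=\sum_l\frac{2\omega_l\kappa}{1+\omega_l\kappa^2},\qquad A'=\sum_l\frac{2\omega_l(1-\omega_l\kappa^2)}{(1+\omega_l\kappa^2)^2}.$$
Hence $A'\le A/\kappa\le1/k$, and the lower bound on $A'$ follows from $(1-x)/(1+x)^2\ge1-3x$. The lower bound on $A$ follows from $1-A\le1-A^2=A'+(k-1)A/\kappa\le kA/\kappa$.

Finally, $p:=\kappa^2A'\geq 0$ satisfies $p'=(3-k)p/\kappa+A(k-1-2p)$. For $\kappa\ge k$ we have $(3-k)/\kappa\le1/2\le A$, so $p'\le A(k-1-p)$. Since $p\le k$ on $[0,k]$, it follows that $p\le k$ everywhere. $\square$

**Proof of Proposition 3.1.** Put $a:=(k-1)/2$ and $W:=(1+\mathbf X_1'\mathbf X_2)/2$. The law of $W$ has density $F(2\kappa\sqrt W)/F(\kappa)^2$ with respect to $\mathrm{Beta}(a,a)$. Expanding $F$ shows that $W$ is conditionally $\mathrm{Beta}(a+J,a)$, given an integer variable $J$ with generating function $z\mapsto F(\kappa\sqrt z)^2/F(\kappa)^2$.

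By (2), $J$ is a sum of independent Bernoulli variables. Its mean is $\kappa A$, its variance is $v=\kappa(\kappa A)'/2\ge\kappa A/2$, and its third central moment is at most $v$. The logarithmic moments of the beta distribution give
$$\mathrm E[K\mid J]=H(J):=\sum_{l=0}^{J-1}\frac1{k-1+l},\qquad\mathrm{Var}[K\mid J]\le\psi'(a)\le C/k.$$
In particular, $h(0)=0$ and $h\le\kappa A/(k-1)\le2\kappa^2/k^2$.

Let $J^*$ be an independent copy of $J$. By the Cauchy-Schwarz inequality,
$$\kappa h'=2\,\mathrm{Cov}[J,H(J)]\ge\mathrm E\Big[\frac{(J-J^*)^2}{k-1+J+J^*}\Big]\ge\frac{4v^2}{\mathrm E[(J-J^*)^2(k-1+J+J^*)]}\ge\frac{2v}{k+2\kappa A}.$$
With (3), this gives $h'\ge A/(k+2\kappa A)\ge\kappa/(2(k+\kappa)^2)$, and (i) follows.

Next, $g'\le2\sqrt k/(k+\kappa)$ and $\sqrt{h\wedge1}\le3\kappa/(k+\kappa)$, so $g'\le12\sqrt k\,h'/\sqrt{h\wedge1}$. The average of the nonincreasing function $s\mapsto(s\wedge1)^{-1/2}$ over $[h(\tilde\kappa),h(\kappa)]$ is at most its average over $[0,h(\kappa)]$, which is at most $2(h(\kappa)\wedge1)^{-1/2}$. This proves (ii).

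The Efron-Stein inequality, applied to the Bernoulli summands of $J$, gives
$$\mathrm{Var}[H(J)]\le\mathrm E\big[J(k-2+J)^{-2};\,J\ge1\big]\le\frac1{k-1}.$$
Hence $\mathrm{Var}[K]\le C/k$.

The kernel $K$ is positive semidefinite. Indeed, with $\mathbf m_j:=\mathrm E_0[\mathbf X_1^{\otimes j}]$, it is the dominated limit as $s\uparrow1$ of
$$\sum_{j\ge1}\frac{s^j}j\big\langle\mathbf x^{\otimes j}-\mathbf m_j,\ \mathbf y^{\otimes j}-\mathbf m_j\big\rangle.$$
So the Cauchy-Schwarz inequality applies to the form $[f_1,f_2]:=\mathrm E[K(\mathbf X_1,\mathbf X_2)f_1(\mathbf X_1)f_2(\mathbf X_2)]$ on bounded functions.

Take $f(\mathbf x):=\mathrm E[K(\mathbf x,\mathbf X_2)]-h$ and $\zeta:=\mathrm E[f(\mathbf X_1)^2]$. Then $[1,1]=h$, $[f,1]=\zeta$ and $[f,f]\le\zeta\sqrt{\mathrm{Var}[K]}$, whence $\zeta\le h\sqrt{\mathrm{Var}[K]}$. As also $\zeta\le\mathrm{Var}[K]$, we get $\zeta\le C(h\wedge1)/\sqrt k$. By Hoeffding's formula, the U-statistic based on $r\ge2$ observations has variance at most $4\zeta/r+\mathrm{Var}[K]/\binom r2$. This proves (iii). $\square$

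**Proof of Proposition 3.2.** *Point (i).* Draw the locations independently and uniformly, under both hypotheses. The average power of a level-$\alpha$ test is then at most $\alpha+\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence of the alternative mixture from the null mixture. Let $\varepsilon_i$ be the rescaled concentration of sample $i$, and let $0<\delta\le(\varepsilon_0/2)\wedge(1/8)$. All concentrations below are then at most $k/2$.

First, order the samples so that $n_1\ge\dots\ge n_m$. Compare the null point $\kappa=0$ with the alternative in which $\varepsilon_i=\delta/\sqrt m$ for even $i$ and $\varepsilon_i=0$ for odd $i$. Proposition 2.1(ii) gives $\chi^2\le e^{C\delta^2}-1$. Pairing each even index with its predecessor and using (4), we obtain
$$\Lambda\ge\tfrac12\sum_{i\text{ even}}n_ig(\kappa_i)^2\ge c\,\delta\sqrt{km}.$$

Second, choose $M$ samples whose sizes lie in some interval $[x,2x]$. Take as null point the common concentration $\kappa_0$ for which the largest $\varepsilon_i$ in this block equals $\delta M^{-1/4}$. Under the alternative, keep $\kappa_0$ outside the block. Inside it, let the concentrations be independently $0$ or $\sqrt2\,\kappa_0$, each with probability one half. The first-order terms in Proposition 2.1(ii) cancel, so for $i$ in the block,
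$$\mathrm E_0\Big[\big\{\tfrac12(1+L_{2\varepsilon_i})-L_{\varepsilon_i}\big\}^2\big/L_{\varepsilon_i}\Big]\le C\varepsilon_i^4.$$
Hence $\chi^2\le e^{C\delta^4}-1$. With prior probability at least $1-4/M$, each of the two values occurs at least $M/4$ times, and then (4) gives
$$\Lambda\ge\tfrac18Mx\,g(\sqrt2\,\kappa_0)^2\ge c\,\delta\sqrt k\,M^{3/4}.$$

Choose $\delta$ so that $\sqrt{\chi^2}<(\beta-\alpha)/2$ in both constructions. Then $\Pi(c\delta\sqrt{km})<\beta$. If $M\ge8/(\beta-\alpha)$, we also have $\Pi(c\delta\sqrt kM^{3/4})<\beta$. For smaller $M$, the first bound suffices.

*A variance bound.* For deterministic positive weights, put
$$B_w:=\sum_iw_i(U_i-\bar U)(U_i^*-\bar U^*),\qquad D_w:=\sum_iw_i(h_i-\bar h)^2.$$
Then $B_w$ is the inner product of two i.i.d. vectors, with mean $\mathbf e$ and covariance matrix $\boldsymbol\Sigma$, say. So $\mathrm E[B_w]=\|\mathbf e\|^2=D_w$ and $\mathrm{Var}[B_w]=\|\boldsymbol\Sigma\|_F^2+2\mathbf e'\boldsymbol\Sigma\mathbf e$. In the Loewner order,
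$$\boldsymbol\Sigma\le2\,\mathrm{diag}(w_i\mathrm{Var}[U_i])+2\,\mathrm{Var}[\bar U]\,(\sqrt{w_iw_j})_{i,j}.$$
The Frobenius norm is monotone on positive semidefinite matrices, so
$$\mathrm{Var}[B_w]\le s_w^2+2s_wD_w,\qquad s_w:=2\Big(\sum_iw_i^2\,\mathrm{Var}[U_i]^2\Big)^{1/2}+2\,\mathrm{Var}[\bar U]\sum_iw_i.\tag{6}$$

*Point (ii), localization of $\hat u$.* Call $u$ admissible in either of the following cases:

- $u=0$ and $Y\bar h\le2t\rho$;
- $u\in\{1,\frac12,\frac14,\dots\}$, $\ (\bar h\wedge1)/4\le u\le2(\bar h\wedge1)$ and $Y\bar h\ge\rho$.

There are at most five admissible values, and they are deterministic. Proposition 3.1(iii) gives
$$\mathrm{Var}[Y\bar U]\le C\{m+Y(\bar h\wedge1)\}.\tag{7}$$
By Chebyshev's inequality, $|Y\bar U-Y\bar h|\le(t\rho+Y\bar h)/4$ with probability at least $1-C/t$. On this event, $Y\bar U\le t\rho$ implies $Y\bar h\le\frac53t\rho$, while $Y\bar U>t\rho$ implies $\frac35\bar h\le\bar U\le\frac53\bar h$. In both cases $\hat u$ is admissible. It therefore suffices to control $T_u$ for a fixed admissible $u$.

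*Point (ii), the variance of $T_u$.* For $u>0$, each interval $(x,2x]$ contains at most $M$ of the numbers $y_iu$. Summing geometric series gives
$$\sum_{i\in\mathcal J_u}y_iu\le2M^{3/4},\qquad\sum_{i\notin\mathcal J_u}(y_iu)^{-2}\le\tfrac43M^{3/2}.\tag{8}$$
For $i\in\mathcal J_u$, we have $w_i\mathrm{Var}[U_i]\le C$. For $i\notin\mathcal J_u$,
$$w_i\mathrm{Var}[U_i]\le C\Big(\frac1{y_iu}+1+\frac{|h_i-\bar h|}u\Big),\qquad\frac1{u^2}=\frac{w_i}{y_iu}\le\rho\,w_i.$$
By (8), it follows that $\sum_iw_i^2\mathrm{Var}[U_i]^2\le C\rho(\rho+D_w)$.

By (7), $\mathrm{Var}[\bar U]\sum_iw_i$ is at most $C$ if $u=0$. If $u>0$, it is at most $C(1+m/(Yu))\le C\sqrt m$, because $Yu\ge(\rho\wedge Y)/4\ge\sqrt m/4$. Thus $s_w^2\le C\rho(\rho+D_w)$.

The linear part of $T_u$ has mean $D':=\sum_{\mathcal J_u}y_ih_i$ and variance at most $C(m+D')$. Since $\mathrm E[T_u]=D_w+D'$, (6) yields
$$\mathrm{Var}[T_u]\le C\rho^{1/2}(\rho+\mathrm E[T_u])^{3/2}.\tag{9}$$

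*Point (ii), the mean of $T_u$.* We have $\sum_{\mathcal J_u}y_i\bar h\le4t\rho$. For $u=0$, this holds by admissibility. For $u>0$ and $\bar h\le1$, it follows from (8). For $u>0$ and $\bar h>1$, the set $\mathcal J_u$ is empty, since $u\ge1/4$ and $y_i>4$. In particular, $\mathrm E[T_u]\le4t\rho$ under the null.

In general, take $x=g(h^{-1}(\bar h))$ in (1). Proposition 3.1(ii) gives, with $0/0:=0$,
$$\Lambda\le576\sqrt k\,\sum_iy_i\,\frac{(h_i-\bar h)^2}{(h_i\vee\bar h)\wedge1}.\tag{10}$$
For $i\notin\mathcal J_u$, the fraction is at most $2(h_i-\bar h)^2/u$. For $i\in\mathcal J_u$, it is at most $h_i+\bar h+(h_i-\bar h)^2$. Hence $\Lambda\le576\sqrt k\,(2\mathrm E[T_u]+4t\rho)$, and $\Lambda\ge36\cdot576\,t\sqrt k\,\rho$ implies $\mathrm E[T_u]\ge16t\rho$.

By (9), Chebyshev's inequality and a union bound over the admissible values, both error probabilities of $\phi_t$ are at most $Ct^{-1/2}$. Taking $t$ large proves (ii).

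*Point (iii).* Replace $U_i$ and $U_i^*$ by the averages of $\sqrt k\,\boldsymbol\theta_i'\mathbf X$ over the two subsamples. These have mean $\sqrt kA(\kappa_i)$ and variance at most $3/n_i$. With $w_i=n_i$, (6) holds with $s_w\le C\sqrt m$. By (3), $\sqrt kA'\ge g'/2$ on $[0,k/2]$, so $D_w\ge\Lambda/4$. By Chebyshev's inequality, it suffices to reject when $B_w$ exceeds a large multiple of $\sqrt m$. $\square$

**Proof of Proposition 4.1.** Implied constants may depend on $\tau$. The definition of $\lambda_m$ is equivalent to
$$\tau=4b\sigma\,\frac{\nu}{n^2k}\,\frac{\lambda_m^2}{m^{3/2}}.\tag{11}$$

*Point (iii).* Fix $\tau'>\tau$, define $\varepsilon$ by $b\sigma\sqrt m\,\varepsilon^2=\tau'$, and put $\varepsilon_*:=\varepsilon-d\varepsilon^2$. Draw the locations independently and uniformly. Under the null, take all $\varepsilon_i=\varepsilon_*$. Under the alternative, let the $\varepsilon_i$ be independently $0$ or $2\varepsilon$, each with probability one half. By (4) and (11), $\Lambda^2/\lambda_m^2\to\tau'/\tau>1$ in prior probability.

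By Proposition 2.1(ii), the likelihood ratio of sample $i$ is $1+\Delta_i$, where
$$\Delta_i=\frac{\frac12(1+L_{2\varepsilon})-L_{\varepsilon_*}}{L_{\varepsilon_*}}=\frac{b\varepsilon^2V_i+O_{L^8}(\varepsilon^3)}{L_{\varepsilon_*}}.$$
Under the null mixture, the $\Delta_i$ are i.i.d. and centered, and Hölder's inequality gives $m\mathrm E[\Delta_1^2]\to\tau'^2$ and $m\mathrm E[|\Delta_1|^3]\to0$. Hence $\sum_i\log(1+\Delta_i)$ is asymptotically $\mathcal N(-\tau'^2/2,\tau'^2)$. The Neyman-Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi(\tau'-z_\alpha)$. Letting $\tau'\downarrow\tau$ proves (iii).

For (i) and (ii), it suffices to consider arbitrary sequences of parameter values, and we pass to subsequences freely.

*The statistic $B$.* Put $q:=1/y+(\bar h\wedge1)$ and $D:=y\sum_i(h_i-\bar h)^2$. By (7), $\mathrm{Var}[\bar U]\le Cq/(my)\le Cq^2/m$, so $\hat q/q\to1$ in probability. Also $y\mathrm{Var}[U_i]\le C(q+|h_i-\bar h|)$. With $w_i=y$, we get $s_w^2\le C(mq^2+qD)$, and (6) gives
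$$\mathrm{Var}[B]\le C(q\sqrt m)^{1/2}(q\sqrt m+D)^{3/2}.$$
So the probability of the second event in (5) tends to $0$ under the null, and to $1$ if $D\ge2q\sqrt m\log m$.

*Point (i).* Let $\mu$ be the common mean of the $Z_i$, so that $\mathrm{Var}[\bar Z]\le C(1+\mu)/m$. If $\mu>2m^{-1/5}$, then $\mathrm P[\bar Z\le m^{-1/5}]\to0$.

Otherwise, (3) gives $\varepsilon=O(m^{-1/5})$. For any $\varepsilon\le\varepsilon_0$, Proposition 2.1 gives
$$\mathrm E[Z]=\varepsilon+O(\varepsilon^2),\quad\mathrm E[V]=b\sigma^2\varepsilon^2+O(\varepsilon^3),\quad\mathrm{Var}[V]=\sigma^2+O(\varepsilon),\quad\mathrm E[V^4]\le C.\tag{12}$$
Here $\sqrt m\,\varepsilon^3\to0$ and $\sqrt m(\bar Z^2-\mu^2)=O_{\rm P}(\mu+m^{-1/2})$. By Lyapunov's theorem, $S$ is asymptotically standard normal. The limiting size is thus at most $\alpha$, and this value is attained at $\kappa=0$.

*Point (ii), reduction to weak concentrations.* We may assume that $\Lambda\ge\lambda_m$ and $D<2q\sqrt m\log m$. By (10), $\lambda_m\le576\sqrt k\,D/(\bar h\wedge1)$, so
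$$m^{1/4}=O\Big(\Big\{1+\frac1{y(\bar h\wedge1)}\Big\}\log m\Big).$$
Put $\eta_i:=yh_i$. As $y>1$, it follows that
$$\bar\eta=O(m^{-1/4}\log m),\qquad\sum_i\eta_i^2=yD+m\bar\eta^2=O(\sqrt m\log^2m).\tag{13}$$
Write $\mu_i:=\mathrm E[Z_i]$. By (3) and Proposition 3.1(i),
$$\mu_i\le\varepsilon_i,\qquad\mu_i\le16\eta_i,\qquad\varepsilon_i\wedge1\le16\eta_i.$$
Together with Proposition 2.1(iii), this shows that $\mathrm P[\bar Z\le m^{-1/5}]\to1$ and $\sqrt m(\bar Z^2-\bar\mu^2)=o_{\rm P}(1)$.

Let $\mathcal B:=\{i:\varepsilon_i>m^{-1/8}\}$. Since $\eta_i\ge m^{-1/8}/16$ on $\mathcal B$ and $\sum_i\eta_i^3\le(\sum_i\eta_i^2)^{3/2}$, (13) gives
$$\sum_{i\in\mathcal B}\eta_i=O(m^{5/8}\log^2m),\qquad\sum_{i\in\mathcal B}(1+\mu_i)^3=O(m^{3/4}\log^3m).\tag{14}$$
By Proposition 2.1(iii), the indices in $\mathcal B$ contribute $o_{\rm P}(1)$ to $\sum_i(V_i-\mathrm E[V_i])/(\sigma\sqrt m)$. By (12), this sum is therefore asymptotically standard normal.

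*Point (ii), the shift.* It remains to bound $\Theta:=\sqrt m(\mathrm E[\bar V]/\sigma-b\sigma\bar\mu^2)$ from below. Let $e_i:=\varepsilon_i$ for $i\notin\mathcal B$ and $e_i:=0$ for $i\in\mathcal B$. By (13) and (14),
$$\sum_ie_i^3=O(m^{3/8}\log^2m),\qquad\bar e=O(m^{-1/4}\log m),\qquad\bar\mu\le\bar e+O(m^{-3/8}\log^2m).$$
Use (12) outside $\mathcal B$ and $\mathrm E[V_i]\ge0$ on $\mathcal B$. Writing $\mathrm{var}$ for the empirical variance over $i$, with divisor $m$, we obtain
$$\Theta\ge b\sigma\sqrt m\,\mathrm{var}(e)-o(1).\tag{15}$$

By Proposition 3.1(ii), $\sum_{\mathcal B}ng(\kappa_i)^2\le576\sqrt k\sum_{\mathcal B}(\eta_i+\eta_i^2)=o(\lambda_m)$. As $\sqrt\Lambda$ is a seminorm of the vector $(g(\kappa_i))_i$, setting the concentrations in $\mathcal B$ to zero leaves $\Lambda\ge(1-o(1))\lambda_m$. Since $g'\le k^{-1/2}$, this implies
$$nm\sqrt{k/\nu}\ \mathrm{var}(\sqrt e\,)\ge(1-o(1))\lambda_m.\tag{16}$$

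Finally, every bounded variable $X\ge0$ satisfies $\mathrm{Var}[X^2]\ge4\,\mathrm{Var}[X]^2$. To see this, normalize so that $\mathrm E[X^2]=1$ and write $\mathrm E[X^4]=1/p$. Hölder's inequality gives $\mathrm E[X]^2\ge p$, so
$$4\,\mathrm{Var}[X]^2\le4(1-p)^2\le(1-p)/p=\mathrm{Var}[X^2].$$
Applying this to the empirical distribution of the $\sqrt{e_i}$ and combining (11), (15) and (16), we get $\Theta\ge\tau-o(1)$. This proves (ii).

For $\alpha'<\alpha$, the test $\phi^*$ built with $z_{\alpha'}$ eventually belongs to $\mathcal C_\alpha$. Letting $\alpha'\uparrow\alpha$ gives the limit of $\Pi(\lambda_m)$. $\square$

**Proof of Proposition 4.2.** Constants may depend on $k$. We first show that $A^{-1}(r_i)$ is bounded in $L^2$, uniformly over $n\ge6$ and $\kappa_i\le1$. By (3), $A^{-1}(r)\le2k/(1-r^2)$. The function $\mathbf x\mapsto(1-\|\mathbf x\|^2)^{-2}$ is convex on the unit ball, and a sample mean is the average of the means of its subsamples of size six. So it suffices to take $n=6$. In that case $1-r_i^2=\frac1{36}\sum_{j<l}\|\mathbf X_j-\mathbf X_l\|^2$, whence $\mathrm P[1-r_i^2\le s]\le Cs^{5(k-1)/2}$. The exponent exceeds two, which proves the claim.

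Under the null with $\kappa=1$, uniform integrability now gives $\hat\kappa\to1$ in $L^1$. The variables $\sqrt n(r_i-A(1))$ are i.i.d., have bounded fourth moments, and are asymptotically $\mathcal N(0,A'(1))$. Hence $Q/m\to1$ in probability. For either choice of critical values, it follows that $\liminf_m c_m/m\ge1$.

Now let $\lfloor m/2\rfloor$ samples be uniform and give the others the concentration $k^{3/4}/\sqrt n$. By (3), $\Lambda\sim\sqrt k\,m/4$. As above, $\hat\kappa\to0$, so $A'(\hat\kappa)\to1/k$ in probability. The variables $\sqrt{kn}\,r_i$ have bounded fourth moments. In the two groups they converge in law to $N_0:=\|\mathbf G\|$ and $N_1:=\|\mathbf G+k^{1/4}\boldsymbol\theta\|$, respectively. Therefore, in probability,
$$Q/m\to\tfrac12\mathrm{Var}[N_0]+\tfrac12\mathrm{Var}[N_1]+\tfrac14(\mathrm E[N_1]-\mathrm E[N_0])^2.$$

The classical inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$, $x>0$, gives $\mathrm E[N_0]>\sqrt{k-1/2}$, that is, $\mathrm{Var}[N_0]<1/2$. The Gaussian Poincaré inequality gives $\mathrm{Var}[N_1]\le1$. By symmetry and convexity, $\mathrm E[N_1]\ge\mathrm E[N_0]$, and
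$$\mathrm E[N_1]-\mathrm E[N_0]\le\sqrt{k+\sqrt k}-\sqrt{k-1/2}\le1.$$
The limit of $Q/m$ is thus strictly smaller than one, so $\mathrm P[Q>c_m]\to0$. $\square$
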